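\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\adj}{adj}

\title{Exact Spectral Gaps for Non-Reversible Linear Gaussian Systems\\
with Applications to Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability margin of average-cost temporal difference learning is governed by a Dirichlet spectral gap. For non-reversible linear Gaussian systems, Lamperski recently gave a positive lower bound on this gap, which can be exponentially small in the dimension. We compute the gap exactly, both for the system and for the sampled chain associated with $\mathrm{TD}(\lambda)$. It is always attained by a linear function or a positive semidefinite quadratic form, and the same holds for every mixture of linear Gaussian kernels with a common invariant Gaussian measure. The proof replaces an arbitrary function by a quadratic polynomial with the same variance and at least as much correlation under every Gaussian coupling. We also find, for every $\lambda$, the smallest gap among all systems of dimension $n$ and spectral radius at most $\rho$. In particular, every such system has Dirichlet gap at least $3(1-\rho)^2/(4n^2)$, and this order is optimal for $n\ge 2$.
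\end{abstract}

\section{Introduction}

The Dirichlet spectral gap of a reversible Markov chain can be read from the spectrum of its transition operator. For a non-reversible chain, the gap depends on the numerical range instead. So it can remain unknown even when all of the eigenvalues have been found.

Reinforcement learning gives a reason to compute it. The mean dynamics of average-cost temporal difference (TD) learning are linear \cite{tsitsiklis}, and the matrix which drives them can be bounded through Dirichlet forms \cite{lamperski,sakha,tian}. The basic model from control is the linear Gaussian system $\bx_{k+1}=F\bx_k+G\bv_k$ on $\R^n$, with $F$ stable and $(F,G)$ controllable. Let $P$ be its kernel, let $S$ be its stationary covariance, and set $T=S^{1/2}F^\top S^{-1/2}$. Lamperski \cite[Proposition 4.2]{lamperski} showed that
\begin{equation}
\label{eq:old}
\gap(P)\ge 1-\left(1-2^{-m}\left(1-\|T^m\|\right)\right)^{1/m}
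\end{equation}
whenever $\sum_{i=0}^{m-1}F^iGG^\top(F^i)^\top$ is positive definite. If the noise is scalar, then $m\ge n$, and the right side of \eqref{eq:old} is at most $2^{-n}$. The resulting guarantee for $\mathrm{TD}(\lambda)$ loses a further factor of $1-\lambda$ \cite[Proposition 3.2]{lamperski}.

This paper makes three contributions. First, we replace \eqref{eq:old} by an identity. If $\beta(M)$ is the largest eigenvalue of the symmetric part of $M$, then
\begin{equation}
\label{eq:new}
\gap(P)=1-\max\{\beta(T),\,\beta(T\otimes T)\}.
\end{equation}
The main result, Proposition~\ref{prop:exact}, gives the corresponding formula for every $\lambda\in[0,1)$. It determines the best constant in the Lyapunov inequality for $\mathrm{TD}(\lambda)$ that holds for all choices of features. Second, we derive these formulas from a comparison inequality (Proposition~\ref{prop:comparison}) that holds for all Gaussian couplings at once. As a result, the reduction to degree two applies to arbitrary mixtures of linear Gaussian kernels with a common invariant Gaussian measure. Third, we find the exact minimum of the gap over all systems with a given dimension and a given bound on the spectral radius (Propositions~\ref{prop:universal} and \ref{prop:extremal}). The minimum decays like $n^{-2}$, and a single autoregressive process attains it for all $\lambda$.

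Several earlier results are closely related. The action of linear Gaussian kernels on Hermite polynomials is classical \cite{goodman,chojnowska}. It expresses the gap as an infimum over all polynomial degrees, and the problem is to control that infimum. Arcones \cite{arcones} bounds the contribution of each degree to a covariance in terms of a norm of the correlation matrix. Norm bounds do not suffice here, since $\|T\|=1$ whenever $G$ has rank less than $n$. Linear functions are known to be extremal for the Gaussian random-scan Gibbs sampler \cite{amit} and for nonlinear correlation matrices of pairwise Gaussian scalar variables \cite{guo}. For a different class of processes, the stochastic exchange models, Caputo, Quattropani and Sau \cite{caputo} recently proved that the gap is attained in degree at most two. Our proofs use two known tools from matrix analysis: a special case of Lieb's concavity theorem \cite{lieb,pusz,ando}, and the description of numerical ranges of compressed shifts \cite{haagerup,gau,gaaya,gorkin}. We include short proofs of the forms that we need.

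Section~\ref{sec:background} reviews spectral gaps and Gaussian kernels. Section~\ref{sec:TD} relates the gap to temporal difference learning. Section~\ref{sec:gaps} proves the comparison inequality, the exact formulas, and the universal lower bound. Section~\ref{sec:extremal} constructs a system that attains this bound, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
Bold symbols are random variables. For a square matrix $M$, we write $M^\top$ for the transpose, $M^\star$ for the conjugate transpose, $\|M\|$ for the spectral norm, $s_{\min}(M)$ for the smallest singular value, and $\rho(M)$ for the spectral radius. We call $M$ a contraction if $\|M\|\le1$. The semidefinite order is $\preceq$ and the Kronecker product is $\otimes$. We set $\He(M)=\frac12(M+M^\star)$ and
\[
\beta(M)=\max_{\|x\|=1}\operatorname{Re}(x^\star Mx),\qquad
w(M)=\max_{\|x\|=1}|x^\star Mx|,
\]
with maxima over complex vectors. Thus $\beta(M)$ is the largest eigenvalue of $\He(M)$, and $w(M)$ is the numerical radius. The uniform probability measure on the unit circle is $\sigma$.

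\section{Spectral Gaps and Gaussian Markov Operators}
\label{sec:background}

Let $P$ be a Markov kernel with invariant probability measure $\mu$. It acts as a contraction on $L^2(\mu)$ and preserves the subspace $L_0^2(\mu)$ of functions with mean zero. Its Dirichlet form and (Dirichlet) spectral gap are
\[
\cE_P(f,f)=\operatorname{Re}\langle f,(I-P)f\rangle,\qquad
\gap(P)=\inf_{0<\var(f)<\infty}\frac{\cE_P(f,f)}{\var(f)}.
\]
Both $\cE_P(f,f)$ and $\var(f)$ ignore additive constants, and both split into contributions from the real and imaginary parts of $f$. So the infimum may be restricted to real functions with mean zero.

Let $\gamma$ be the standard Gaussian measure on $\R^n$. For a real $n\times n$ contraction $T$, define
\[
P_Tf(x)=\E\left[f\left(T^\top x+(I-T^\top T)^{1/2}\bv\right)\right],\qquad \bv\sim\gamma .
\]
The measure $\gamma$ is invariant for $P_T$. If $(\bx,\by)$ is any jointly Gaussian pair with both marginals equal to $\gamma$, then $T=\E[\bx\by^\top]$ is a contraction and $\E[f(\bx)g(\by)]=\langle f,P_Tg\rangle$ for real $f$ and $g$.

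We use the Wiener chaos decomposition in the following form; see Chapters 2--4 of \cite{janson}. Let $\mathcal S_k$ be the space of symmetric tensors in $(\R^n)^{\otimes k}$, with the Euclidean inner product. There are linear isometries $J_k:\mathcal S_k\to L^2(\gamma)$ such that the real space $L^2(\gamma)$ is the orthogonal direct sum of their ranges, and
\[
e_a(x):=\exp\left(a^\top x-\tfrac12\|a\|^2\right)=\sum_{k=0}^\infty\frac{J_k(a^{\otimes k})(x)}{\sqrt{k!}}\qquad\text{for all }a\in\R^n .
\]
We identify $\mathcal S_2$ with the symmetric matrices, so that
\[
J_1a(x)=a^\top x,\qquad J_2X(x)=\frac{x^\top Xx-\tr X}{\sqrt2}.
\]
For real $f\in L^2(\gamma)$, we write $f=\sum_{k\ge0}J_kf_k$.

A Gaussian integral gives $P_Te_a=e_{Ta}$. The tensors $a^{\otimes k}$ span $\mathcal S_k$, so comparing terms of equal degree in $a$ gives $P_TJ_k=J_kT^{\otimes k}$. Consequently $P_T^{\,j}=P_{T^j}$, and
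\begin{equation}
\label{eq:chaos}
\langle f,P_Tg\rangle=\sum_{k=0}^\infty\langle f_k,T^{\otimes k}g_k\rangle .
\end{equation}

\section{Stability Margins in Temporal Difference Policy Evaluation}
\label{sec:TD}

In this section, $P$ is any Markov kernel with invariant probability measure $\mu$. Fix $\lambda\in[0,1)$ and real features $\phi_1,\ldots,\phi_\ell\in L^2(\mu)$, with covariance matrix $\Sigma$ under $\mu$. Average-cost $\mathrm{TD}(\lambda)$ approximates the value function by a linear combination of the features. The mean dynamics of the coefficients are affine \cite{tsitsiklis}, with system matrix
\[
A_{ij}=\langle\phi_i,(P^{(\lambda)}-I)\phi_j\rangle,\qquad\text{where}\quad
P^{(\lambda)}=(1-\lambda)\sum_{j=1}^\infty\lambda^{j-1}P^j .
\]
In particular, $P^{(0)}=P$. We will use the functions
\begin{equation}
\label{eq:mobius}
h_\lambda(z)=\frac{(1-\lambda)z}{1-\lambda z},\qquad
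b_\lambda(z)=\frac{z-\lambda}{1-\lambda z},\qquad\text{which satisfy}\quad
1-h_\lambda=\frac{1-b_\lambda}{1+\lambda}.
\end{equation}
With this notation, $P^{(\lambda)}=h_\lambda(P)$.

The next lemma shows that $\gap(P^{(\lambda)})$ is the quantity to compute. Its first item is the argument of \cite[Proposition 3.2]{lamperski}, applied directly to $P^{(\lambda)}$. Its second item sharpens the bound $\gap(P^{(\lambda)})\ge(1-\lambda)\gap(P)$ used there.

\begin{lemma}
\label{lem:TD}
The following statements hold.
\begin{enumerate}
\item \label{it:lyap} $\He(A)\preceq-\gap(P^{(\lambda)})\Sigma$, and no larger constant works for all choices of features.
\item \label{it:resolvent} If $g=\gap(P)$, then $\gap(P^{(\lambda)})\ge g/(1-\lambda+\lambda g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~\ref{it:lyap}: If $f=\sum_iv_i\phi_i$, then $v^\star\He(A)v=-\cE_{P^{(\lambda)}}(f,f)$ and $v^\star\Sigma v=\var(f)$. This gives the inequality. Optimality follows by using a single feature which nearly attains the gap.

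Item~\ref{it:resolvent}: Assume that $\lambda>0$, since otherwise there is nothing to prove. For $f\in L_0^2(\mu)$, we have $\operatorname{Re}\langle f,(I-\lambda P)f\rangle\ge(1-\lambda+\lambda g)\|f\|^2$. So $(I-\lambda P)^{-1}$ has norm at most $(1-\lambda+\lambda g)^{-1}$ on $L_0^2(\mu)$. The identity $\lambda(I-P^{(\lambda)})=I-(1-\lambda)(I-\lambda P)^{-1}$ then gives
\[
\lambda\gap(P^{(\lambda)})\ge1-\frac{1-\lambda}{1-\lambda+\lambda g}=\frac{\lambda g}{1-\lambda+\lambda g}.\qedhere
\]
\end{proof}

\section{Exact Formulas and Sharp Bounds for Spectral Gaps}
\label{sec:gaps}

Subsection~\ref{ss:comparison} compares general functions with quadratic polynomials and finds the gap of a mixture of Gaussian kernels. Subsection~\ref{ss:exact} applies this to linear Gaussian systems. Subsection~\ref{ss:universal} gives a lower bound which depends only on the dimension and the spectral radius.

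\subsection{Comparison with Quadratic Polynomials}
\label{ss:comparison}

We start with a matrix Cauchy--Schwarz inequality. It is a form of Lieb's concavity theorem \cite{lieb} with exponents $(\frac12,\frac12)$. The proof is the geometric mean argument of Pusz--Woronowicz and Ando \cite{pusz,ando}.

\begin{lemma}
\label{lem:CS}
Let $U_1,\ldots,U_N$, $V_1,\ldots,V_N$, $X$, and $Y$ be real symmetric $n\times n$ matrices with $X,Y\succeq0$, $\sum_iU_i^2\preceq X^2$, and $\sum_iV_i^2\preceq Y^2$. Then for every real $n\times n$ matrix $T$,
\[
\sum_{i=1}^N\tr(U_iTV_iT^\top)\le\tr(XTYT^\top).
\]
\end{lemma}

\begin{proof}
The hypotheses still hold if $\epsilon I$ is added to $X$ and $Y$, with $\epsilon>0$. So by continuity we may assume that $X$ and $Y$ are positive definite. Let $Z=\sum_iU_i\otimes V_i$. For real vectors $\xi$ and $\eta$, the Cauchy--Schwarz inequality gives
\[
|\xi^\top Z\eta|\le\sum_i\|(U_i\otimes I)\xi\|\,\|(I\otimes V_i)\eta\|\le\|(X\otimes I)\xi\|\,\|(I\otimes Y)\eta\|.
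\]
Thus $C=(X^{-1}\otimes I)Z(I\otimes Y^{-1})$ is a contraction. With $D=X^{1/2}\otimes Y^{-1/2}$, we have
\[
DCD^{-1}=(X\otimes Y)^{-1/2}Z(X\otimes Y)^{-1/2}.
\]
The right side is symmetric and similar to a contraction, so its eigenvalues are at most $1$. Hence $Z\preceq X\otimes Y$. Finally, if $t\in\R^n\otimes\R^n$ has entries $T_{ab}$, then $t^\top(U\otimes V)t=\tr(UTVT^\top)$ for all symmetric $U$ and $V$. Evaluating $Z\preceq X\otimes Y$ at $t$ proves the lemma.
\end{proof}

Let $f\in L^2(\gamma)$ be real. For $k\ge2$ and $\alpha\in\{1,\ldots,n\}^{k-2}$, let $f_{k,\alpha}$ be the symmetric matrix obtained by setting the last $k-2$ indices of $f_k$ equal to $\alpha$. When $k=2$, the only such matrix is $f_2$. Define
\begin{equation}
\label{eq:sharp}
X_f=\Bigg(\sum_{k\ge2}\sum_\alpha f_{k,\alpha}^2\Bigg)^{1/2},\qquad
f^\sharp(x)=f_0+f_1^\top x+\frac{x^\top X_fx-\tr X_f}{\sqrt2}.
\end{equation}
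The series converges, because its terms are positive semidefinite and their traces sum to $\sum_{k\ge2}\|f_k\|^2$.

The next proposition is the key step. What makes it useful is that $f^\sharp$ does not depend on $T$.

\begin{proposition}
\label{prop:comparison}
For real $f\in L^2(\gamma)$, the function $f^\sharp$ is a convex polynomial of degree at most two with the same mean and variance as $f$. For all real $f,g\in L^2(\gamma)$ and every real contraction $T$,
\begin{equation}
\label{eq:comparison}
\langle f,P_Tg\rangle\le\langle f^\sharp,P_Tg^\sharp\rangle .
\end{equation}
\end{proposition}

\begin{proof}
The first statement holds because $X_f\succeq0$ and $\tr(X_f^2)=\sum_{k\ge2}\|f_k\|^2$.

Fix $k\ge2$ and let $C=T^{\otimes(k-2)}$, with $C=1$ if $k=2$. Define the symmetric matrices
\[
V_{k,\alpha}=\sum_{\alpha'}C_{\alpha\alpha'}\,g_{k,\alpha'} .
\]
Writing $T^{\otimes k}=T\otimes T\otimes C$ in coordinates gives
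\[
\langle f_k,T^{\otimes k}g_k\rangle=\sum_\alpha\tr\left(f_{k,\alpha}TV_{k,\alpha}T^\top\right).
\]
Since $C\otimes I$ is a contraction, $\sum_\alpha\|V_{k,\alpha}x\|^2\le\sum_\alpha\|g_{k,\alpha}x\|^2$ for every $x\in\R^n$. In other words,
\[
\sum_\alpha V_{k,\alpha}^2\preceq\sum_\alpha g_{k,\alpha}^2 .
\]
So for every $m\ge2$, Lemma~\ref{lem:CS} applies to the pairs $(f_{k,\alpha},V_{k,\alpha})$ with $2\le k\le m$, and with $X=X_f$, $Y=X_g$. It gives
\[
\sum_{k=2}^m\langle f_k,T^{\otimes k}g_k\rangle\le\tr(X_fTX_gT^\top)=\langle X_f,T^{\otimes2}X_g\rangle .
\]
Let $m\to\infty$ and add the terms of degrees zero and one to both sides. By \eqref{eq:chaos}, the result is \eqref{eq:comparison}.
\end{proof}

We can now average over $T$. The resulting class of kernels includes $P_T^{(\lambda)}$. It also includes random-scan Gibbs samplers for Gaussian targets, with or without over-relaxation. No reversibility or commutativity is assumed.

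\begin{proposition}
\label{prop:mixture}
Let $\nu$ be a Borel probability measure on the real $n\times n$ contractions, and set
\[
K=\int P_T\,\nu(dT),\qquad K_1=\int T\,\nu(dT),\qquad K_2=\int T\otimes T\,\nu(dT).
\]
The following statements hold.
\begin{enumerate}
\item \label{it:mixGap} $\gap(K)=1-\max\{\beta(K_1),\beta(K_2)\}$. The gap is attained by a linear function or by $x\mapsto x^\top Xx$ for some $X\succeq0$.
\item \label{it:mixNorm} $\|K\|_{L_0^2(\gamma)}=\max\{\|K_1\|,\|K_2\|\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regard $K_2$ as the map $X\mapsto\int TXT^\top\nu(dT)$ on real matrices, with inner product $\tr(X^\top Y)$. The symmetric and antisymmetric matrices form complementary orthogonal subspaces, and both are invariant under $K_2$. We first show that $\beta(K_2)$ and $\|K_2\|$ are attained on positive semidefinite matrices.

Let $H$ and $H'$ be Hermitian. Split each into its positive and negative parts, and use that $\tr(UTVT^\top)\ge0$ for $U,V\succeq0$. This gives
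\[
\tr(HTH'T^\top)\le\tr(|H|\,T\,|H'|\,T^\top).
\]
Apply this to $(H,H')=(X,Y)$ when $X$ and $Y$ are real symmetric, and to $(H,H')=(iX,iY)$ when they are real antisymmetric. In both cases, integration gives
\[
\langle X,K_2Y\rangle\le\langle|X|,K_2|Y|\rangle .
\]
Here $|X|=(X^\top X)^{1/2}$ is real and positive semidefinite, with the same Frobenius norm as $X$. This proves the claim.

Now let $f$ and $g$ be real with mean zero. Integrating \eqref{eq:comparison} gives
\begin{equation}
\label{eq:integrated}
\langle f,Kg\rangle\le\langle f_1,K_1g_1\rangle+\langle X_f,K_2X_g\rangle ,
\end{equation}
where $\|f_1\|^2+\tr(X_f^2)=\|f\|^2$, and similarly for $g$.

Item~\ref{it:mixGap}: Taking $g=f$ in \eqref{eq:integrated} shows that $\langle f,Kf\rangle\le\max\{\beta(K_1),\beta(K_2)\}\|f\|^2$. Conversely, $KJ_1a=J_1K_1a$ and $KJ_2X=J_2K_2X$ for symmetric $X$. So equality holds for some nonzero $f=J_1a$, or for some nonzero $f=J_2X$ with $X\succeq0$.

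Item~\ref{it:mixNorm}: The upper bound follows from \eqref{eq:integrated} and the Cauchy--Schwarz inequality. The lower bound follows by restricting $K$ to the ranges of $J_1$ and $J_2$.
\end{proof}

\subsection{Linear Gaussian Systems}
\label{ss:exact}

For the rest of the paper, $P$ is the kernel of
\begin{equation}
\label{eq:system}
\bx_{k+1}=F\bx_k+G\bv_k ,
\end{equation}
where $\bx_k\in\R^n$, the $\bv_k$ are independent standard Gaussian vectors, $\rho(F)<1$, and $(F,G)$ is controllable. These are the assumptions of \cite[Proposition 4.2]{lamperski}. The invariant measure $\mu$ is the centered Gaussian whose covariance $S$ solves $S=FSF^\top+GG^\top$, and $S$ is positive definite by controllability. Set
\[
T=S^{1/2}F^\top S^{-1/2},\qquad\text{so that}\qquad I-T^\top T=S^{-1/2}GG^\top S^{-1/2}\succeq0 .
\]
Thus $T$ is a contraction with the same minimal polynomial as $F$. The change of variables $x\mapsto S^{-1/2}x$ takes $(P,\mu)$ to $(P_T,\gamma)$.

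We will use the standard operator Poisson kernel. For a complex contraction $M$ with $\rho(M)<1$, and for $|\zeta|=1$, let
\begin{equation}
\label{eq:poisson}
\begin{aligned}
\Pi_M(\zeta)&=(I-\zeta M^\star)^{-1}(I-M^\star M)(I-\bar\zeta M)^{-1}\\
&=(I-\bar\zeta M)^{-1}+(I-\zeta M^\star)^{-1}-I .
\end{aligned}
\end{equation}
The first expression shows that $\Pi_M(\zeta)\succeq0$. The second shows that
\begin{equation}
\label{eq:moments}
\int\zeta^j\,\Pi_M(\zeta)\,\sigma(d\zeta)=M^j\qquad\text{for }j\ge0 .
\end{equation}

\begin{lemma}
\label{lem:rotation}
For $\lambda\in[0,1)$, we have $\beta(h_\lambda(T\otimes T))\le\max_{|\zeta|=1}\beta(h_\lambda(\zeta T))$.
\end{lemma}

\begin{proof}
Let $c$ be the right side. Expanding $h_\lambda$ in a power series and using \eqref{eq:moments} gives
\[
cI-\He\left(h_\lambda(T\otimes T)\right)=\int\left(cI-\He(h_\lambda(\zeta T))\right)\otimes\Pi_T(\zeta)\,\sigma(d\zeta).
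\]
The integrand is a Kronecker product of positive semidefinite matrices.
\end{proof}

The following is the main result. Its last item evaluates the singular-value gap introduced by Chatterjee \cite{chatterjee}.

\begin{proposition}
\label{prop:exact}
Let $P$ be the kernel of \eqref{eq:system}. The following statements hold.
\begin{enumerate}
\item \label{it:exact} For every $\lambda\in[0,1)$,
\begin{equation}
\label{eq:exact}
\gap(P^{(\lambda)})=1-\max\left\{\beta(h_\lambda(T)),\,\beta(h_\lambda(T\otimes T))\right\}.
\end{equation}
The gap is attained by a linear function or a positive semidefinite quadratic form. At $\lambda=0$, the formula reduces to \eqref{eq:new}.
\item \label{it:radius} $1-w(T)\le\gap(P)\le1-w(T)^2$.
\item \label{it:singular} $\displaystyle\inf_{f\in L_0^2(\mu),\ \|f\|=1}\|(I-P)f\|=\min\left\{s_{\min}(I-T),\,s_{\min}(I-T\otimes T)\right\}$.
\end{enumerate}
\end{proposition}

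\begin{proof}
Item~\ref{it:exact}: Let $\nu=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}\delta_{T^j}$. In the notation of Proposition~\ref{prop:mixture}, $K=P_T^{(\lambda)}$, $K_1=h_\lambda(T)$, and $K_2=h_\lambda(T\otimes T)$. A linear change of variables preserves both classes of extremal functions, so the claim follows.

Item~\ref{it:radius}: At $\lambda=0$, Lemma~\ref{lem:rotation} gives $\beta(T\otimes T)\le w(T)$. Since also $\beta(T)\le w(T)$, the lower bound holds. For the upper bound, choose a unit vector $z$ with $|z^\star Tz|=w(T)$. Since $T$ is real,
\[
(z\otimes\bar z)^\star(T\otimes T)(z\otimes\bar z)=w(T)^2 .
\]
Thus $\beta(T\otimes T)\ge w(T)^2$.

Item~\ref{it:singular}: Proposition~\ref{prop:mixture} gives $\|P^j\|_{L_0^2(\mu)}=\|T^j\|$, which decays geometrically. So $\sum_{j\ge0}P^j$ converges in norm to $(I-P)^{-1}$ on $L_0^2(\mu)$. Apply item~\ref{it:mixNorm} of Proposition~\ref{prop:mixture} with $\nu=\frac1m\sum_{j=0}^{m-1}\delta_{T^j}$, multiply by $m$, and let $m\to\infty$. This gives
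\[
\|(I-P)^{-1}\|_{L_0^2(\mu)}=\max\left\{\|(I-T)^{-1}\|,\,\|(I-T\otimes T)^{-1}\|\right\}.
\]
Taking reciprocals completes the proof.
\end{proof}

\begin{example}
Neither term in \eqref{eq:new} can be dropped. Let $n=2$ and $G=I$, and let $F$ be $\rho$ times a rotation by the angle $\varphi$, with $0<\rho<1$. Then $T=F^\top$ is normal, with eigenvalues $\rho e^{\pm i\varphi}$. The matrix $T\otimes T$ is normal, with eigenvalues $\rho^2$ and $\rho^2e^{\pm2i\varphi}$. Therefore
\[
\gap(P)=1-\max\{\rho\cos\varphi,\,\rho^2\}.
\]
If $\cos\varphi>\rho$, the gap is attained by linear functions and by no quadratic form. If $\cos\varphi<\rho$, it is attained by $\|x\|^2$ and by no linear function. Since $w(T)=\rho$, each of the bounds in item~\ref{it:radius} is attained for some $\varphi$.
\end{example}

\subsection{Bounds from the Dimension and Spectral Radius}
\label{ss:universal}

Formula \eqref{eq:exact} requires knowledge of $F$ and $G$, which are usually unavailable in a learning problem. We now bound the gap using only $n$ and $\rho(F)$.

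For $z_1,\ldots,z_d$ in the open unit disk, define
\[
q(z)=\prod_{j=1}^d(z-z_j),\qquad
\tilde q(z)=\prod_{j=1}^d(1-\bar z_jz),\qquad
\Theta(z)=\frac{zq(z)}{\tilde q(z)}.
\]
On the unit circle, $|\Theta|=1$ and
\begin{equation}
\label{eq:speed}
p(\zeta):=\frac{\zeta\Theta'(\zeta)}{\Theta(\zeta)}=1+\sum_{j=1}^d\frac{1-|z_j|^2}{|\zeta-z_j|^2}.
\end{equation}
So the argument of $\Theta(e^{it})$ is strictly increasing in $t$, with derivative $p(e^{it})$ and total increase $2\pi(d+1)$. It follows that for $|\tau|=1$, the $d+1$ roots of the polynomial $\tau\tilde q-zq$ are distinct and lie on the unit circle.

The next two lemmas are known in substance. The first is the quadrature formula for a Clark measure \cite{clark}. The second follows from the Poncelet property of numerical ranges of compressed shifts, together with dilation theory; see \cite{gau}. Its nilpotent case is the inequality of Haagerup and de la Harpe \cite{haagerup}. Numerical radii of compressed shifts with a repeated eigenvalue or with real eigenvalues are studied in \cite{gaaya,gorkin}.

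\begin{lemma}
\label{lem:quadrature}
Let $|\tau|=1$ and let $R(z)=\sum_{j=-d}^dR_jz^j$. Then
\[
\int\frac{R(\zeta)}{|q(\zeta)|^2}\,\sigma(d\zeta)=\sum_{\zeta:\,\Theta(\zeta)=\tau}\frac{R(\zeta)}{|q(\zeta)|^2\,p(\zeta)} .
\]
\end{lemma}

\begin{proof}
Let $N(z)=z^dR(z)$, which is a polynomial of degree at most $2d$. On the unit circle, $R/|q|^2=N/(q\tilde q)$. So the left side equals $\frac1{2\pi i}\oint N/(zq\tilde q)\,dz$. Consider
\[
H=\frac{N}{zq\tilde q}\cdot\frac{\tau}{\tau-\Theta}
=\frac{N}{zq\tilde q}+\frac{N}{\tilde q\,(\tau\tilde q-zq)}
=\frac{\tau N}{zq\,(\tau\tilde q-zq)} .
\]
The second summand in the middle expression is holomorphic in the open disk. So for small $\epsilon>0$, the desired integral equals $\frac1{2\pi i}\oint_{|z|=1-\epsilon}H\,dz$. The last expression shows that $H$ is holomorphic for $|z|>1$ and is $O(|z|^{-2})$ at infinity. So its integral over $|z|=1+\epsilon$ is zero. The desired integral is therefore minus the sum of the residues of $H$ on the unit circle. By the first expression and \eqref{eq:speed}, the residue at a solution of $\Theta(\zeta)=\tau$ is $-R(\zeta)/(|q(\zeta)|^2p(\zeta))$.
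\end{proof}

\begin{lemma}
\label{lem:arc}
Let $M$ be a complex $d\times d$ contraction with eigenvalues $z_1,\ldots,z_d$ in the open unit disk. If $\theta\in(0,\pi)$ and $\int_{-\theta}^\theta p(e^{it})\,dt\le2\pi$, then $\beta(M)\le\cos\theta$.
\end{lemma}

\begin{proof}
Let $\tau=\Theta(e^{-i\theta})$. By the hypothesis, $\Theta(e^{it})\ne\tau$ for $-\theta<t<\theta$. So every solution of $\Theta(\zeta)=\tau$ has $\operatorname{Re}\zeta\le\cos\theta$.

Fix a unit vector $x$. On the unit circle, $|\det(I-\bar\zeta M)|=|q(\zeta)|$. So \eqref{eq:poisson} and Cramer's rule give
\[
x^\star\Pi_M(\zeta)x=\frac{Q(\zeta)}{|q(\zeta)|^2},\qquad
Q(\zeta)=\left\|(I-M^\star M)^{1/2}\adj(I-\bar\zeta M)\,x\right\|^2 .
\]
Here $Q$ is a non-negative trigonometric polynomial of degree at most $d-1$. By \eqref{eq:moments},
\[
\cos\theta-\operatorname{Re}(x^\star Mx)=\int\frac{(\cos\theta-\operatorname{Re}\zeta)\,Q(\zeta)}{|q(\zeta)|^2}\,\sigma(d\zeta).
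\]
The numerator has degree at most $d$, so Lemma~\ref{lem:quadrature} expresses the right side as a sum of non-negative terms.
\end{proof}

For an integer $d\ge1$ and numbers $\rho,\lambda\in[0,1)$, let $\theta=\theta(d,\rho,\lambda)$ be the solution in $(0,\pi)$ of
\begin{equation}
\label{eq:theta}
\theta+2d\arctan\left(\kappa\tan\frac\theta2\right)=\pi,\qquad\text{where}\quad
\kappa=\frac{(1+\rho)(1-\lambda)}{(1-\rho)(1+\lambda)} .
\end{equation}
The solution exists and is unique, since the left side increases from $0$ to $(d+1)\pi$.

\begin{proposition}
\label{prop:universal}
Let $P$ be the kernel of \eqref{eq:system}. Assume that $\rho(F)\le\rho<1$ and that the minimal polynomial of $F$ has degree at most $d$. (The choice $d=n$ is always allowed.) Then for every $\lambda\in[0,1)$,
\begin{equation}
\label{eq:universal}
\gap(P^{(\lambda)})\ge\frac{1-\cos\theta(d,\rho,\lambda)}{1+\lambda}\ge\frac1{(1+\lambda)(1+d\kappa)^2}.
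\end{equation}
Furthermore,
\begin{equation}
\label{eq:simple}
\gap(P)\ge\frac{3(1-\rho)^2}{4d^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $a=\tan(\theta/2)$. We first bound the contribution of one eigenvalue to the integral in Lemma~\ref{lem:arc}. Let $|z|\le\rho$ and $u=b_\lambda(z)$, and write $(1-u)/(1+u)=\xi+i\eta$ with $\xi$ and $\eta$ real. Then
\[
\xi=\frac{1+\lambda}{1-\lambda}\operatorname{Re}\frac{1-z}{1+z}
=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-|z|^2}{|1+z|^2}\ge\frac1\kappa .
\]
The substitution $y=\tan(t/2)$ gives
\begin{equation}
\label{eq:harmonic}
\int_{-\theta}^\theta\frac{1-|u|^2}{|e^{it}-u|^2}\,dt
=\int_{-a}^a\frac{2\xi\,dy}{\xi^2+(y+\eta)^2}
\le4\arctan\frac a\xi\le4\arctan(\kappa a).
\end{equation}
The first inequality holds because, among intervals of a given length, the centered one has the largest mass under a centered Cauchy density. Both inequalities are equalities when $z=\rho$.

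Now fix $|\zeta|=1$ and a complex unit vector $x$. The span of $x,Tx,T^2x,\ldots$ has dimension at most $d$ and is invariant under $b_\lambda(\zeta T)$. Let $M$ be the restriction of $b_\lambda(\zeta T)$ to this span. It is a contraction, because for all $v$,
\[
\|(I-\lambda\zeta T)v\|^2-\|(\zeta T-\lambda I)v\|^2=(1-\lambda^2)\left(\|v\|^2-\|Tv\|^2\right)\ge0 .
\]
Each eigenvalue of $M$ has the form $b_\lambda(z)$ with $|z|\le\rho$. So \eqref{eq:speed}, \eqref{eq:harmonic}, and \eqref{eq:theta} give
\[
\int_{-\theta}^\theta p(e^{it})\,dt\le2\theta+4d\arctan(\kappa a)=2\pi .
\]
By Lemma~\ref{lem:arc}, $\operatorname{Re}(x^\star b_\lambda(\zeta T)x)\le\cos\theta$. Since $x$ was arbitrary, \eqref{eq:mobius} shows that
\[
\beta(h_\lambda(\zeta T))\le1-\frac{1-\cos\theta}{1+\lambda}\qquad\text{for all }|\zeta|=1 .
\]
By Lemma~\ref{lem:rotation}, this bounds both terms of the maximum in \eqref{eq:exact}. The first inequality of \eqref{eq:universal} follows.

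For the remaining bounds, let $D=1+d\kappa$. Equation \eqref{eq:theta} can be written as
\begin{equation}
\label{eq:arctan}
\arctan a+d\arctan(\kappa a)=\frac\pi2 .
\end{equation}
Since $\arctan y\le y$ for $y\ge0$, we get $a\ge\pi/(2D)$. Thus
\begin{equation}
\label{eq:cosBound}
1-\cos\theta=\frac{2a^2}{1+a^2}\ge\frac{2\pi^2}{\pi^2+4D^2}.
\end{equation}
The right side is at least $D^{-2}$ because $D\ge1$, which completes the proof of \eqref{eq:universal}. If $\lambda=0$, then $2\le D\le2d/(1-\rho)$. In this case the right side of \eqref{eq:cosBound} is at least $\frac{2\pi^2}{\pi^2/4+4}D^{-2}\ge3D^{-2}$, which gives \eqref{eq:simple}.
\end{proof}

The results above give the optimal Lyapunov inequality for $\mathrm{TD}(\lambda)$. In particular, relative to the feature covariance, no family of features has a smaller margin than the monomials of degrees one and two.

\begin{corollary}
\label{cor:TD}
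Let $P$ be the kernel of \eqref{eq:system}, let $\lambda\in[0,1)$, and let $c$ be the right side of \eqref{eq:exact}. Then $c$ satisfies the lower bounds in \eqref{eq:universal}, and $\He(A)\preceq-c\Sigma$ for all real features in $L^2(\mu)$. Every eigenvalue of $A$ has real part at most $-c\,s_{\min}(\Sigma)$. If the span of the features contains all monomials of degrees one and two, then $\He(A)\preceq-c'\Sigma$ fails for every $c'>c$.
\end{corollary}

\begin{proof}
The inequality follows from Lemma~\ref{lem:TD} and Propositions~\ref{prop:exact} and \ref{prop:universal}. Evaluating it at a unit eigenvector of $A$ gives the eigenvalue bound. In the last statement, the span contains a function that attains the gap, by Proposition~\ref{prop:exact}.
\end{proof}

\section{A Linear Gaussian System with the Smallest Spectral Gap}
\label{sec:extremal}

This section shows that the first inequality of \eqref{eq:universal} cannot be improved for any values of the parameters. Fix $n\ge1$ and $\rho\in[0,1)$. Define $c_1,\ldots,c_n$ by $(1-\rho z)^n=1-\sum_{j=1}^nc_jz^j$, and consider the scalar autoregression
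\begin{equation}
\label{eq:AR}
\by_{k+1}=\sum_{j=1}^nc_j\by_{k+1-j}+\bv_k,\qquad
\bx_k=(\by_k,\ldots,\by_{k-n+1})^\top .
\end{equation}
This has the form \eqref{eq:system}, where $G$ is the first coordinate vector and $F$ is the companion matrix of $(z-\rho)^n$. The pair $(F,G)$ is controllable and $\rho(F)=\rho$.

\begin{proposition}
\label{prop:extremal}
For every $\lambda\in[0,1)$, the kernel of \eqref{eq:AR} satisfies
\[
\gap(P^{(\lambda)})=\frac{1-\cos\theta(n,\rho,\lambda)}{1+\lambda}.
\]
Thus it minimizes $\gap(P^{(\lambda)})$ among all controllable systems on $\R^n$ with $\rho(F)\le\rho$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:universal}, it suffices to construct a function $f$ for which $\cE_{P^{(\lambda)}}(f,f)/\var(f)$ has the stated value.

Let $\psi(z)=\sum_{j=0}^{n-1}\psi_jz^j$ be a nonzero real polynomial, and let $f(x)=\sum_{j=0}^{n-1}\psi_jx_{j+1}$. In stationarity, $f(\bx_k)$ is white noise passed through the filter $\psi(z)/(1-\rho z)^n$. So
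\[
\langle f,P^jf\rangle=\int\zeta^j\,\omega(d\zeta)\quad\text{for }j\ge0,\qquad\text{where}\quad
\omega(d\zeta)=\frac{|\psi(\zeta)|^2}{|\zeta-\rho|^{2n}}\,\sigma(d\zeta).
\]
By \eqref{eq:mobius},
\[
\var(f)=\int\omega(d\zeta),\qquad
\cE_{P^{(\lambda)}}(f,f)=\frac1{1+\lambda}\int\left(1-\operatorname{Re}b_\lambda(\zeta)\right)\omega(d\zeta).
\]
It remains to choose $\psi$ so that
\begin{equation}
\label{eq:goal}
\int\left(\cos\theta-\operatorname{Re}b_\lambda(\zeta)\right)\omega(d\zeta)=0 .
\end{equation}

Let $r=b_\lambda(\rho)\in(-1,1)$. Use the notation of Subsection~\ref{ss:universal} with $d=n$ and $z_1=\cdots=z_n=r$. The function $p(e^{it})$ is even in $t$, and equality holds in \eqref{eq:harmonic}. So \eqref{eq:theta} gives $\int_0^\theta p(e^{it})\,dt=\pi$. Since $\Theta(1)=1$, it follows that $\Theta(e^{\pm i\theta})=-1$. Hence
\[
\chi(u)=\frac{u(u-r)^n+(1-ru)^n}{u^2-2u\cos\theta+1}
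\]
is a real polynomial of degree $n-1$. It vanishes at every solution of $\Theta(u)=-1$ other than $e^{\pm i\theta}$. So the trigonometric polynomial $(\cos\theta-\operatorname{Re}u)|\chi(u)|^2$, which has degree at most $n$, vanishes at all of the solutions. Lemma~\ref{lem:quadrature} with $\tau=-1$ gives
\begin{equation}
\label{eq:vanish}
\int(\cos\theta-\operatorname{Re}u)\frac{|\chi(u)|^2}{|u-r|^{2n}}\,\sigma(du)=0 .
\end{equation}

Set $\psi(z)=(1-\lambda z)^{n-1}\chi(b_\lambda(z))$, which is a nonzero real polynomial of degree at most $n-1$. Under the change of variables $u=b_\lambda(\zeta)$ on the unit circle,
\[
u-r=\frac{(1-\lambda^2)(\zeta-\rho)}{(1-\lambda\zeta)(1-\lambda\rho)},\qquad
\sigma(du)=\frac{1-\lambda^2}{|1-\lambda\zeta|^2}\,\sigma(d\zeta).
\]
The powers of $|1-\lambda\zeta|$ cancel, so $|\chi(u)|^2|u-r|^{-2n}\sigma(du)$ becomes a positive multiple of $\omega(d\zeta)$. Thus \eqref{eq:vanish} implies \eqref{eq:goal}.
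\end{proof}

For $n\ge2$, equation \eqref{eq:arctan} gives $\kappa\tan(\theta/2)\le\tan(\pi/(2n))\le2/n$. Together with \eqref{eq:cosBound}, this shows that the system \eqref{eq:AR} has
\[
\gap(P^{(\lambda)})\le\frac8{(1+\lambda)\kappa^2n^2},\qquad\text{and}\qquad
\gap(P^{(\lambda)})\sim\frac{\pi^2}{2(1+\lambda)\kappa^2n^2}
\]
as $n\to\infty$ with $\rho$ and $\lambda$ fixed. At $\lambda=0$, the smallest gap therefore lies between $\frac34(1-\rho)^2/n^2$ and $8(1-\rho)^2/n^2$. For the same system, the bound \eqref{eq:old} is at most $2^{-n}$.

These estimates also show how large $\lambda$ must be to give a margin independent of the system. If $1-\lambda\le(1-\rho)/(2n)$, then $n\kappa\le1$, and \eqref{eq:universal} gives $\He(A)\preceq-\frac18\Sigma$ for all systems and all features. Conversely, for $n\ge2$, the upper bound above shows that a margin of constant order for all systems and features requires $1-\lambda=O((1-\rho)/n)$.

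\section{Conclusion}
\label{sec:conclusion}

For linear Gaussian systems, and for mixtures of them with a common invariant Gaussian measure, the Dirichlet spectral gap is determined by polynomials of degree at most two. This gives the optimal feature-independent Lyapunov constant for $\mathrm{TD}(\lambda)$ on each linear Gaussian system, as well as its exact worst case for a given dimension and spectral radius. The results concern the mean dynamics of the algorithm, and do not address how its variance grows with $\lambda$. The comparison inequality relies on the Gaussian chaos decomposition, and we do not know whether a bound like \eqref{eq:simple} holds for linear systems with non-Gaussian noise.

\end{document}
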